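# The recovery limit of thresholding algorithms: optimality of message passing under subquadratic communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far thresholding algorithms can be improved on Gaussian measurements. Suppose that the signal has $n$ i.i.d. entries, the number of measurements is proportional to $n$, and the noise level is positive. We prove that no algorithm making $T$ passes over the columns of the matrix with $M$ bits of memory, where $MT=o(n^2)$, crosses the barrier that stops Bayesian approximate message passing. The same holds for every program that uses $o(n/b)$ matrix-vector products in $b$-bit arithmetic, whatever it computes between them. No complexity assumption is needed. We also find the exact noiseless phase transition, for sparsity $k=o(n)$, of subspace-Newton thresholding with a thin subspace. For Gaussian amplitudes it lies at about $0.428\,k\log(n/k)$ measurements, whereas $\ell_1$ minimization needs $2k\log(n/k)$.

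## 1. Introduction

We study the recovery of a vector $x\in\mathbb R^n$ from
$$y=Ax+\nu\in\mathbb R^m,\tag{1.1}$$
where $A$ has independent $\mathcal N(0,1/m)$ entries, $\nu\sim\mathcal N(0,\sigma^2I)$, and $A,x,\nu$ are independent. When $x$ has $k$ nonzero entries, a standard approach is to minimize $\|y-Az\|^2$ over $k$-sparse vectors $z$.

Algorithms for this problem include iterative hard thresholding (IHT) [2], hard thresholding pursuit (HTP) [3], subspace pursuit (SP) [4], CoSaMP [5] and Newton HTP [6]. Sun, Meng and Zhao [1] recently introduced sparse descent subspace-Newton thresholding (SDSNT). On Gaussian matrices and with stepsize $4$, it recovers more nonzero entries than most of the methods they test. Their theorem needs a restricted isometry condition and a stepsize below $2$. In general, restricted isometry guarantees lie far from the observed phase transitions [7, 8]. We ask where such improvements must end.

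The conjectured answer is the performance of Bayesian approximate message passing (AMP) [9–11], which can be much worse than that of the Bayes estimator [12]. AMP is known to be optimal among methods with a bounded number of matrix-vector products and Lipschitz nonlinearities [13, 14]. That class excludes hard thresholding and any growing number of iterations. For very sparse signals there is also evidence from overlap gaps and low-degree polynomials [15, 16]. Memory and communication lower bounds are known for several estimation problems [17–19], but to our knowledge none reaches the AMP threshold.

Our starting point is a remark in [1]: HTP needs only the $k$ largest entries of the gradient. Such an algorithm extracts little information from $A$, so its limits can be studied by information theory. We obtain two results.

1. When $m$ is proportional to $n$, AMP is optimal among all algorithms that move $o(n^2)$ bits between small groups of columns (Theorem 3.3 and Corollary 3.4). This includes floating-point implementations of the algorithms above with iterative linear solvers, any stepsizes, and almost linearly many products. The exponent $2$ cannot be increased.
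2. When $k=o(n)$, SDSNT with a thin subspace has an explicit phase transition, the same for every fixed step size. No algorithm based on partial gradients has a better one, even in exact arithmetic (Theorem 4.1).

The first proof adapts the density-restoring partitions of Göös, Pitassi and Watson [20] from coordinates to subspaces, and combines them with a one-coordinate cavity computation. The threshold in the second result has the form of the successive decoding condition for sparse superposition codes [21]. A related sufficient condition for orthogonal matching pursuit appears in [22].

Section 2 collects the tools and defines the algorithms. Sections 3 and 4 prove the two results, and Section 5 states what remains open.

## 2. Preliminary and algorithms

### 2.1. Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, and $a_i$ for the columns of $A$. The symbols $A_J$ and $x_J$ denote restrictions to an index set $J$. The density of $\mathcal N(0,vI)$ in any dimension is $\varphi_v$. "With high probability" means with probability tending to one.

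Let $\pi$ be a law on $\mathbb R$ with finite, positive variance. For independent $X\sim\pi$ and $G\sim\mathcal N(0,1)$, put
$$\operatorname{mmse}(v)=\mathbb E\operatorname{Var}(X\mid X+\sqrt v\,G).$$

The next lemma lists the entropy inequality, the Gaussian logarithmic Sobolev inequality and a singular value bound.

**Lemma 2.1** ([23, 24]). *Let $\mathsf P,\mathsf Q$ be probability measures and $H=\mathrm{KL}(\mathsf P\|\mathsf Q)$.*

(i) *Every event $E$ satisfies $\mathsf P(E)\log(1/\mathsf Q(E))\le H+\log2$. If $\mathbb E_{\mathsf Q}e^{\theta Z}\le e^{\theta^2s^2/2}$ for all real $\theta$, then $|\mathbb E_{\mathsf P}Z|\le s\sqrt{2H}$ and $\mathbb E_{\mathsf P}|Z|\le s\sqrt{2(H+\log2)}$.*

(ii) *If $\mathsf Q=\bigotimes_l\mathcal N(0,v_l)$ and $d\mathsf P/d\mathsf Q$ is smooth and positive, then $H\le\frac12\sum_lv_l\,\mathbb E_{\mathsf P}(\partial_l\log\frac{d\mathsf P}{d\mathsf Q})^2$.*

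(iii) *For fixed $J$ with $|J|\le m$, all singular values of $A_J$ are within $\sqrt{|J|/m}+u$ of $1$ with probability at least $1-2e^{-mu^2/2}$.*

### 2.2. Algorithms

We let the dimension of the Newton subspace be a parameter $q\le k$. The case $q=k$ is the algorithm of [1]. Gradient steps on fewer than $k$ new coordinates were used in [25, 26].

> **Algorithm SDSNT$_q$.** Fix $\alpha>0$. Start from $x^0=0$ and $S^0=\emptyset$, and repeat until the residual vanishes.
>
> **S1.** Compute $r=A^T(y-Ax^p)$. Let $\Omega$ consist of the $q$ indices outside $S^p$ with the largest $|r_j|$. Put $u=x^p+\alpha d$, where $d_\Omega=(A_\Omega^TA_\Omega)^{-1}r_\Omega$ and $d=0$ elsewhere.
>
> **S2.** Let $S^{p+1}$ consist of the $k$ indices of $S^p\cup\Omega$ with the largest $|u_j|$, or of all of them if there are fewer than $k$. Let $x^{p+1}$ be the least squares solution supported on $S^{p+1}$.

**Definition 2.2.** In a *protocol*, the columns of $A$ are divided in advance into blocks. Each worker knows one block, and all workers know $y$. At each of $C$ steps, $y$ and the bits already announced determine a worker. That worker announces one bit, an arbitrary Borel function of its block, $y$ and the earlier bits. The output $\hat x$ is a Borel function of $y$ and the bits. Shared randomness is allowed.

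A sequence of protocols is *subquadratic* if $C=o(n^2)$ and the largest block has $o(n)$ columns.

There is no restriction on a worker's running time or storage. Dividing the columns into $P$ consecutive blocks, with $P\to\infty$ slowly enough, gives two families of examples.

- An algorithm that knows $y$ and makes $T$ passes over the columns with $M$ bits of memory is subquadratic if $MT=o(n^2)$. Each worker announces the memory state after processing its block, so $C=PMT$.
- A program that accesses $A$ through $T$ products with $A$ or $A^T$ in $b$-bit arithmetic is subquadratic if $Tb=o(n)$. For $A^Tz$, the workers announce their entries. For $Az$, they pass on the running sum. Thus $C=O(PTnb)$ when $m=O(n)$.

The second family allows sorting, line searches, Newton steps computed by conjugate gradients, and arbitrary denoisers.

**Definition 2.3.** A *partial-gradient algorithm* knows $y$ and works in exact arithmetic. At each step it chooses $z\in\mathbb R^m$ using everything seen so far. It then reads the index and all entries of the unread column that maximizes $|\langle a_j,z\rangle|$. Its output is supported on the columns it has read.

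IHT, HTP, SP, CoSaMP and SDSNT$_q$ have this form, and each reads at most $2k$ new columns per iteration.

## 3. The recovery limit

Fix $\kappa>0$, and let $\Gamma$ be the Gaussian law of a block with $n'$ columns. A *cylinder* $(B,U)$ consists of a subspace $U\subseteq\mathbb R^{n'}$ and a Borel set $B$ of matrices with $\Gamma(B)>0$. Membership in $B$ must depend only on the restriction of the matrix to $U$. A cylinder $(B',U')$ *refines* $(B,U)$ if $B'\subseteq B$ and $U'\supseteq U$. Put
$$\Phi(R,B,U)=\Gamma(R\mid B)\,e^{-\kappa\dim U}.$$
A *triple* $(R,B,U)$ is a cylinder together with a Borel set $R\subseteq B$ of positive measure. It is *dense* if $\Phi(R,B',U')\le2\Phi(R,B,U)$ for every refinement $(B',U')$.

**Lemma 3.1.** *For every triple $(R,B,U)$ there are countably many dense triples $(R',B',U')$ whose cylinders refine $(B,U)$, whose sets $R'$ partition $R$ up to a null set, and which satisfy*
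$$\sum\Gamma(R'\mid R)\,\Phi(R',B',U')^{-1/2}\le2\,\Phi(R,B,U)^{-1/2}.$$

*Proof.* Let $Q$ be the part of $R$ not yet assigned, and suppose $\Gamma(Q)>0$. Choose a refinement for which $\Phi(Q,B',U')$ is at least $\Phi(Q,B,U)$ and at least half the supremum over all refinements. Then $R'=Q\cap B'$ gives a dense triple, and
$$\Phi(R',B',U')\ge\Gamma(Q\mid R)\,\Phi(R,B,U).$$
Remove $R'$ and continue by transfinite recursion. The pieces are disjoint and have positive measure, so the recursion ends at a countable ordinal.

The pieces chosen when $\Gamma(Q\mid R)\le u$ all lie in the first such remainder, so their total conditional measure is at most $u$. Hence the average of $\Gamma(Q\mid R)^{-1/2}$ over the pieces is at most $\int_0^1u^{-1/2}du=2$. $\square$

**Lemma 3.2.** *Let $(R,B,U)$ be dense, let $\Pi$ be the orthogonal projector onto $U$, and fix $u\in\mathbb R^{n'}$. For independent $A'\sim\Gamma(\cdot\mid R)$ and $\nu'\sim\mathcal N(0,\sigma_1^2I)$ with $\sigma_1>0$, put*
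$$b=A'\Pi u,\qquad w=A'(u-\Pi u)+\nu',\qquad v=\sigma_1^2+\|u-\Pi u\|^2/m.$$
*Then $(b,w)$ has law $\psi(b,w)\lambda(db)\varphi_v(w)\,dw$, where $\lambda$ is a probability measure and $0\le\psi\le2e^\kappa$. For each $b$, the function $\psi(b,\cdot)$ either vanishes identically or is smooth and positive with*
$$\|\nabla_w\log\psi\|^2\le2\sigma_1^{-2}\log(2e^\kappa/\psi).\tag{3.1}$$

*Proof.* Write $z=A'(u-\Pi u)$ and $e=v-\sigma_1^2$. Under $\Gamma(\cdot\mid B)$, the pair $(b,z)$ has a law of the form $\lambda\otimes\mathcal N(0,eI)$. Density gives $\Gamma(B'\mid R)\le2e^\kappa\Gamma(B'\mid B)$ for every refinement with $U'=U+\mathbb Ru$. Therefore, under $\Gamma(\cdot\mid R)$, the pair has a density $F\le2e^\kappa$ with respect to that law. Thus
$$\psi(b,w)=\int F(b,z)\,\mathsf Q_w(dz),\qquad\mathsf Q_w=\mathcal N(ew/v,\;e\sigma_1^2I/v).$$

If $e=0$, this does not depend on $w$. Otherwise let $\mathsf P=F(b,\cdot)\mathsf Q_w/\psi$. Differentiation gives $\nabla_w\log\psi=\sigma_1^{-2}(\mathbb E_{\mathsf P}z-\mathbb E_{\mathsf Q_w}z)$. Since $\mathrm{KL}(\mathsf P\|\mathsf Q_w)\le\log(2e^\kappa/\psi)$, Lemma 2.1(i) applied to linear functions proves (3.1). $\square$

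The main theorem follows.

**Theorem 3.3.** *Suppose that $m/n\to\delta\in(0,\infty)$, that $\sigma>0$ is fixed, and that the entries of $x$ are independent with law $\pi$. Let $D>0$ satisfy*
$$\operatorname{mmse}(\sigma^2+D/\delta)>D.\tag{3.2}$$
*Then, for every subquadratic sequence of protocols and every $\varepsilon>0$,*
$$\mathbb P\{\|\hat x-x\|^2\le(D-\varepsilon)n\}\longrightarrow0.$$

The idea is to attach to the announced bits a growing subspace $U$ of dimension $o(n)$. The normalized squared distance from $x$ to $U$ decreases in small steps. When it reaches $D$, the part of $x$ outside $U$ acts as Gaussian noise of variance $D/\delta$, and (3.2) gives a contradiction.

*Proof.* Suppose that the probability stays bounded away from zero along a subsequence. Below, $K$ denotes constants depending only on $\pi,\delta,\sigma$.

Merging workers does not increase $C$. We may therefore use $P$ blocks $A^{(l)}$ of at most $2n/P$ columns each, with corresponding parts $x^{(l)}$ of the signal. Let $P\to\infty$ so slowly that $P(C+n)=o(n^2)$ and, with high probability,
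$$\|x^{(l)}\|^2\le Kn/P\quad\text{for all }l.\tag{3.3}$$

Replace the input $y$ by an independent uniform point in its cell of a cubic grid. Since $\sigma>0$, a sufficiently fine grid changes the law of $(x,A,y)$ by $o(1)$ in total variation. Now fix all auxiliary randomness to a favorable value. We may thus assume that the protocol is deterministic and depends on $y$ only through its cell.

**Firstly, we construct the subspace.** Set $\kappa=m/P$. We maintain a dense triple $(R_l,B_l,U_l)$ for each block, with $A^{(l)}\in R_l$. Initially $R_l$ and $B_l$ are the whole matrix space and $U_l=\{0\}$.

When worker $l$ announces a bit, restrict $R_l$ to the blocks that would produce this bit. Then apply Lemma 3.1 and pass to the piece containing $A^{(l)}$. After the last bit, perform $P$ more steps. In the $l$th of these, enlarge $U_l$ to contain $\hat x^{(l)}$ and apply Lemma 3.1 again.

A *node* $\tau$ records the cell of $y$ and the history of bits and triples. There are countably many nodes. The run visits $\tau$ exactly when $y$ is in that cell and $A\in\prod_lR_l$. Write $U=\bigoplus_lU_l$, and let $\Pi$ be the orthogonal projector onto $U$.

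Let $\mathbb P_0$ be the law under which $A$ and $(x,y)$ keep their marginals but are independent. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\tfrac m2\,\mathbb E\log\big(1+\|x\|^2/(m\sigma^2)\big)\le Kn.$$
In particular, the null sets in Lemma 3.1 can be ignored.

Under $\mathbb P_0$, restricting to a bit multiplies the conditional expectation of $\prod_l\Phi(R_l,B_l,U_l)^{-1/2}$ by at most $\sqrt2$. Applying Lemma 3.1 multiplies it by at most $2$, and adding a vector to $U_l$ by at most $e^{\kappa/2}$. Hence, at the last step,
$$\mathbb E_0\,e^{\kappa\dim U/2}\le3^C2^Pe^{m/2}.$$
Since $P(C+n)=o(n^2)$, Markov's inequality gives $n^{-1}\log\mathbb P_0\{\dim U\ge\theta n\}\to-\infty$ for each $\theta>0$. By Lemma 2.1(i),
$$\dim U/n\to0\quad\text{in }\mathbb P\text{-probability, uniformly over the steps.}\tag{3.4}$$

**Secondly, we stop at distance $D$.** Let $D_t=\|x-\Pi x\|^2/n$ after step $t$. This is a sum of $P$ nonincreasing terms, one per block, and only one term changes at each step. Under (3.3), each term is at most $K/P$. Moreover $D_0\to\mathbb EX^2>D$, and the last value is at most $\|\hat x-x\|^2/n$.

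We need a stopping rule that ignores most entries of $x$. Independently of everything else, put each block in a set $\mathcal L$ with probability $P^{-1/2}$. Let $\widehat D_t$ be $P^{1/2}$ times the sum of the terms with $l\in\mathcal L$.

Condition on everything except $\mathcal L$, and assume (3.3). Then $\widehat D_t$ has mean $D_t$ and variance at most $KP^{-1/2}$. For fixed $\theta>0$, choose $O(1/\theta)$ times, including the first and the last, between which $D_t$ drops by at most $\theta$. Chebyshev's inequality at these times and monotonicity show that $\max_t|\widehat D_t-D_t|\to0$ in probability.

Stop at the first step with $\widehat D_t\le D$, or at the last step if there is none. Let $\mathcal E$ be the event that such a step exists. From now on, $\tau$, $U$ and $\Pi$ refer to the stopping step. Our assumption implies that $\mathbb P(\mathcal E)$ stays bounded away from zero, and
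$$\|x-\Pi x\|^2/n\to D\quad\text{in probability on }\mathcal E.\tag{3.5}$$

Put $\zeta_i=\sum_{i'\ne i}\Pi_{ii'}x_{i'}$. For every $s>0$,
$$\|\Pi x-\zeta\|^2=\sum_i\Pi_{ii}^2x_i^2\le s^2\dim U+\sum_ix_i^2\mathbf 1\{|x_i|>s\}.$$
Together with (3.4) and (3.5), this gives
$$\|x-\zeta\|^2/n\to D\quad\text{in probability on }\mathcal E.\tag{3.6}$$

**Thirdly, we bound the departure from Gaussian noise.** Split $\nu=\nu_0+\sum_{l=1}^P\nu_l$ into independent Gaussian vectors. The coordinate variance is $\sigma_0^2=\sigma^2/2$ for $\nu_0$ and $\sigma_1^2=\sigma^2/(2P)$ for the others.

Define $b_l,w_l,v_l,\psi_l,\lambda_l$ as in Lemma 3.2, using $A^{(l)},x^{(l)},\nu_l$ and the triple at $\tau$. Then $y=\nu_0+\sum_l(b_l+w_l)$. Given $x$ and $\mathcal L$, the joint law of $y$, the stopping node and these vectors is
$$\varphi_{\sigma_0^2}\Big(y-\sum_l(b_l+w_l)\Big)\,dy\;\prod_l\Gamma(R_l)\,\psi_l\,\lambda_l(db_l)\,\varphi_{v_l}(w_l)\,dw_l,\tag{3.7}$$
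with $y$ restricted to the cell of the node.

Replace each $\psi_l$ in (3.7) by $1$, and replace the first density by $p_x(y)=\varphi_{\sigma^2+\|x\|^2/m}(y)$. The result is a probability measure $\mathbb Q$, because the stopping nodes partition the matrix space for fixed $x,y,\mathcal L$. Therefore
$$0\le\Xi:=\sum_l\log\frac{2e^\kappa}{\psi_l}=P\log2+m-\log\frac{d\mathbb P}{d\mathbb Q}+\log\frac{\varphi_{\sigma_0^2}(\nu_0)}{p_x(y)}.$$
The term $-\log(d\mathbb P/d\mathbb Q)$ exceeds $u$ with probability at most $e^{-u}$. The last term is at most $\frac m2\log((\sigma^2+\|x\|^2/m)/\sigma_0^2)$ plus half a $\chi_m^2$ variable. With $g_l=\nabla_w\log\psi_l(b_l,w_l)$, these facts and (3.1) give
$$\mathbb E\,\Xi^2\le Kn^2,\qquad\frac1P\sum_l\|g_l\|^2\le\frac{4\,\Xi}{\sigma^2}.\tag{3.8}$$

**Fourthly, we examine one coordinate.** Choose $i$ uniformly and independently from $\{1,\dots,n\}$, and let $j$ be its block. In this step, sums and products run over $l\ne j$. Put
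$$\hat a=\frac{a_i}{\|a_i\|},\quad\xi_l=\langle\hat a,w_l\rangle,\quad s_l=\langle\hat a,g_l\rangle,\quad\omega=\|a_i\|x_i+\langle\hat a,\nu_0\rangle.$$
Given $a_i$, the variable $\omega$ has the density $f_i$ of $\|a_i\|X+\sigma_0G$. Its Fisher information is at most $\sigma_0^{-2}$.

Let $\widehat A$ be $A$ with normalized columns. Then $\|\widehat A\|\le\sqrt n$ always, and $\|\widehat A\|\le K$ outside an event of exponentially small probability. So $\mathbb E\|\widehat A\|^4\le K$. Averaging over $i$, and using (3.8) with the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\,\frac1P\sum_ls_l^2\le\frac Kn\,\mathbb E\big[\|\widehat A\|^2\,\Xi\big]\le K,\qquad\mathbb E\big[(\log f_i)'(\omega)^2\big]\le K.\tag{3.9}$$

Let $\mathcal G$ be generated by $i,\mathcal L,y,\tau,A^{(j)},\nu_j$, all entries of $x$ except $x_i$, and the pairs $(b_l,w_l-\xi_l\hat a)$ for $l\ne j$. Let $\mathcal E'$ be the event that $\mathcal E$ holds, $j\notin\mathcal L$, and (3.3) holds for $l\ne j$. Then $\mathbb P(\mathcal E\setminus\mathcal E')\to0$. The event $\mathcal E'$ and the variables $\zeta_i$ and $v:=\sum_lv_l$ are $\mathcal G$-measurable. On $\mathcal E'$ we have $v_l\le K/P$. Also,
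$$\omega=\omega_0-\sum_l\xi_l$$
for a $\mathcal G$-measurable number $\omega_0$.

Write (3.7) with $(A^{(j)},\nu_j)$ in place of $(b_j,w_j)$. The $j$th factor becomes $\mathbf 1_{R_j}\Gamma(dA^{(j)})\varphi_{\sigma_1^2}(\nu_j)\,d\nu_j$, which does not involve $x_i$. When $j\notin\mathcal L$, the stopping rule does not involve $x_i$ either. Hence, on $\mathcal E'$, the conditional law of $(x_i,\xi)$ given $\mathcal G$ is proportional to
$$\pi(dx_i)\,\varphi_{\sigma_0^2}(\omega-\|a_i\|x_i)\prod_l\psi_l\,\varphi_{v_l}(\xi_l)\,d\xi_l.\tag{3.10}$$
Here $\psi_l$ is a function of $\xi_l$ alone, with logarithmic derivative $s_l$.

Integrate out $x_i$. The conditional law of $\xi$ then has density proportional to $f_i(\omega)\prod_l\psi_l$ with respect to $\mathsf Q=\bigotimes_l\mathcal N(0,v_l)$. By Lemma 2.1(ii) and (3.9), its relative entropy $H$ satisfies
$$\mathbb E[H;\mathcal E']\le\tfrac12\,\mathbb E\Big[\sum_lv_l\big(s_l-(\log f_i)'(\omega)\big)^2;\mathcal E'\Big]\le K.$$

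Let $\tilde s_l$ be $s_l$ clipped to $[-P^{1/4},P^{1/4}]$. Define
$$\bar s=\sum_lv_ls_l,\qquad h=\mathbb E_{\mathsf Q}\sum_lv_l\tilde s_l,\qquad\eta=\omega_0-h.$$
Both $h$ and $\eta$ are $\mathcal G$-measurable. Under $\mathsf Q$, Hoeffding's lemma shows that $\sum_lv_l\tilde s_l-h$ is subgaussian with parameter $KP^{-1/4}$. Moreover $|s_l-\tilde s_l|\le P^{-1/4}s_l^2$. Lemma 2.1(i) and (3.9) give
$$\mathbb E[|\bar s-h|;\mathcal E']\le KP^{-1/4}.\tag{3.11}$$
The same lemma bounds $\mathbb E[|\sum_l\xi_l|;\mathcal E']$, and (3.9) bounds $\mathbb E[|\bar s|;\mathcal E']$. Since $\eta=\omega+\sum_l\xi_l-h$, we get $\mathbb E[|\eta|;\mathcal E']\le K$.

Now integrate by parts with the operator $\sum_lv_l\,\partial/\partial\xi_l$, which sends $\omega$ to $-v$. For every $\phi\in C_c^\infty(\mathbb R)$, we obtain on $\mathcal E'$
$$\mathbb E\Big[v\phi'(\omega)+\phi(\omega)\big(v(\log f_i)'(\omega)+\eta-\omega\big)\,\Big|\,\mathcal G\Big]=\mathbb E\big[\phi(\omega)(\bar s-h)\mid\mathcal G\big].\tag{3.12}$$

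**Finally, we identify a Gaussian channel.** Conditionally on $\mathcal E'$, the vector $(x_i,\omega,\eta,\zeta_i)$ is tight. Let $(X,W,Y,Z)$ be a subsequential limit in law. By (3.5) and (3.6),
$$v\to v_\infty:=\sigma^2/2+D/\delta,\qquad\mathbb E(X-Z)^2\le D.\tag{3.13}$$

Given $\nu_0$, the $n$ pairs $(x_i,\omega)$ obtained by varying $i$ are i.i.d. Their empirical law therefore converges in probability to that of $(X,X+\sigma_0G)$ with $X\sim\pi$. Conditioning on $\mathcal E$ preserves this convergence. Thus $W$ has the density $f=\pi*\varphi_{\sigma_0^2}$.

By (3.10), the law of $x_i$ given $(\mathcal G,\xi)$ is a continuous function of $(\omega,\|a_i\|)$. Since $\|a_i\|\to1$, the law of $X$ given $(W,Y,Z)$ is proportional to $\pi(dx)\varphi_{\sigma_0^2}(W-x)$.

Multiply (3.12) by a continuous, compactly supported function of $(\eta,\zeta_i)$, and pass to the limit using (3.11). With $F_Y(w)=f(w)\varphi_{v_\infty}(Y-w)$, the result is
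$$\mathbb E\big[(\phi F_Y)'(W)/F_Y(W)\mid Y,Z\big]=0\quad\text{for all }\phi\in C_c^\infty(\mathbb R).$$
A measure with zero distributional derivative is a multiple of Lebesgue measure. Hence $W$, given $(Y,Z)$, has density $F_Y/g(Y)$, where $g=f*\varphi_{v_\infty}$.

Let $\Lambda$ be the law of $Y$ divided by $g$. Since the marginal density of $W$ is $f$, we have $\Lambda*\varphi_{v_\infty}=1$ almost everywhere. Equivalently, $e^{-u^2/(2v_\infty)}\Lambda(du)$ and $e^{-u^2/(2v_\infty)}du$ have the same two-sided Laplace transform. So $\Lambda$ is Lebesgue measure.

Consequently $Y$ is $X$ plus independent Gaussian noise of variance $\sigma_0^2+v_\infty=\sigma^2+D/\delta$, and $Z$ is conditionally independent of $X$ given $Y$. It follows that
$$\mathbb E(X-Z)^2\ge\operatorname{mmse}(\sigma^2+D/\delta)>D,$$
which contradicts (3.13). $\square$

We now show that the bound is attained. Let $\pi$ be compactly supported or Bernoulli–Gaussian. The state evolution theorem [10] says that the error per coordinate of the $p$th iterate of Bayesian AMP converges to $D^{(p)}$, where
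$$D^{(0)}=\mathbb EX^2,\qquad D^{(p+1)}=\operatorname{mmse}(\sigma^2+D^{(p)}/\delta).$$
These numbers decrease to the largest fixed point $D_{\rm AMP}(\delta,\sigma)$. The iterate uses $2p$ matrix-vector products and Lipschitz maps. It tolerates rounding to $O(\log n)$ bits and is therefore subquadratic.

**Corollary 3.4.** *For such a prior and $\sigma>0$, let $D_{\rm opt}(\delta,\sigma)$ be the infimum of $\liminf\mathbb E\|\hat x-x\|^2/n$ over all subquadratic sequences of protocols.*

(i) *For each $\sigma$ and all but countably many $\delta$, we have $D_{\rm opt}=D_{\rm AMP}$.*

(ii) *The phase transition for stable recovery is*
$$\delta_*(\pi)=\sup_{v>0}\operatorname{mmse}(v)/v.$$
*If $\delta>\delta_*$, then $D_{\rm opt}\le\delta\delta_*\sigma^2/(\delta-\delta_*)$. If $\delta<\delta_*$, then $\inf_{\sigma>0}D_{\rm opt}>0$.*

*Proof.* We have seen that $D_{\rm opt}\le D_{\rm AMP}$. The function $\operatorname{mmse}$ is strictly increasing, so $D=D_{\rm AMP}(\delta',\sigma)$ satisfies (3.2) whenever $\delta'>\delta$. This proves (i) at every continuity point of the monotone function $D_{\rm AMP}(\cdot,\sigma)$.

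The upper bound in (ii) follows from $D_{\rm AMP}\le\delta_*(\sigma^2+D_{\rm AMP}/\delta)$. If $\delta<\delta_*$, choose $v$ with $\operatorname{mmse}(v)>\delta v$. Then $D=\delta v$ satisfies (3.2) for every $\sigma>0$. $\square$

**Remark 3.5.** With $O(n^2\log n)$ bits, the workers can announce $A$ to polynomial accuracy and then attain the Bayes error. That error is strictly below $D_{\rm AMP}$ in the hard phase described in [11, 12]. So the communication bound in Theorem 3.3 is optimal up to a logarithm.

## 4. The phase transition of thin subspace-Newton steps

In this section $\nu=0$, $k\to\infty$ and $L:=\log(n/k)\to\infty$. The support $S$ of $x$ is a uniformly random set of size $k$. The nonzero entries are i.i.d. with a law $\mu$ that has finite second moment and no atom at zero. Define
$$V(t)=\int_{|u|\le t}u^2\,\mu(du),\qquad c_\mu=\sup_{t>0}V(t)/t^2\in(0,1].$$

**Theorem 4.1.** *Let $m=(2c+o(1))\,k\log(n/k)$ with $c>0$ fixed.*

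(i) *Suppose $c>c_\mu$. Fix any $\alpha>0$, and let $q=o(k)$ with $\log(k/q)=o(L)$. With high probability, SDSNT$_q$ terminates at $x$, and*
$$\|x^p-x\|^2\le2\big(1-\tfrac q{2k}\big)^{p-k/q}\|x\|^2\qquad(p\ge k/q).$$

(ii) *Suppose $c<c_\mu$, and fix $0\le\gamma<1-c/c_\mu$. There is $\varepsilon_0>0$ such that every partial-gradient algorithm reading at most $k(n/k)^\gamma$ columns has $\|\hat x-x\|\ge\varepsilon_0\|x\|$ with high probability.*

*Proof.* For (i), fix $c_\mu<c_1<c_2<c_3<c$, and then a sufficiently small $\rho>0$. There are constants $0<\beta'<\beta/2<1/2$ for which the following hold with high probability.

- (a) We have $\|A_J^TA_J-I\|\le\rho$ whenever $J\supseteq S$ and $|J\setminus S|\le\beta k$.
- (b) We have $\sum_{|x_i|\le t}x_i^2\le c_1kt^2$ for all $t>0$.
- (c) Let $W_0$ be half the sum of the $\lfloor\beta k/2\rfloor$ smallest nonzero $x_i^2$. Then $\|x\|^2=O(W_0)$, and the squares of any $2\beta'k$ entries sum to at most $W_0$.

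Property (a) follows from Lemma 2.1(iii) with $u^2=2\beta/c$ and a union bound. Property (b) follows from the Glivenko–Cantelli theorem, and (c) from the law of large numbers.

Write $z^p=y-Ax^p$, $e=x-x^p$, $U=S\setminus S^p$ and $W=\|x_U\|^2$. Suppose that $J\supseteq S\cup S^p$ is as in (a). Since $r_{S^p}=0$, we have $\|e_{S^p}\|\le\rho\|e\|$. Hence
$$\|e\|\le2\sqrt W,\qquad\|r_J-e_J\|\le2\rho\sqrt W,\qquad\big|\|z^p\|^2-W\big|\le\rho W.\tag{4.1}$$
Call an index *false* if it is outside $S$.

**Firstly, we show that $W\le W_0$ within $k/q$ iterations.** Consider the initial iterations during which $W>W_0$ and $S^p$ has at most $\beta'k$ false indices. By (c), $|U|>2\beta'k$, so $|S^p|+q\le k$ and nothing is discarded. There are thus at most $k/q$ such iterations.

Put $t_2=\sqrt{W/(c_2k)}$ and $t_3=\sqrt{W/(c_3k)}$. By (b), the indices of $U$ with $|x_i|\le t_2$ contribute at most $(c_1/c_2)W$ to $W$. By (4.1), those with $|x_i|>t_2$ and $|r_i|\le t_3$ contribute $O(\rho^2)W$. So an iteration in which $\Omega$ contains every index with $|r_i|>t_3$ reduces $W$ by a constant factor. By (c), this happens $O(1)$ times.

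In each of the other iterations, every selected index $j$ has $|r_j|>t_3$. For a constant $\theta>0$, it follows that
$$mr_j^2/\|z^p\|^2\ge(2+2\theta)L.$$
Suppose that this phase ends with $f>\beta'k$ false indices. All but $O(q)$ of them satisfy the last inequality when selected. Therefore the sum of $mr_j^2/\|z^p\|^2$ over the false indices, each taken at its selection time, is at least $(2+\theta)fL$.

Now fix $x$ and a possible nested sequence of supports with $f$ false indices, and define the least squares residuals from that fixed sequence. Each new false column is independent of $A_S$ and of the earlier columns. The corresponding sum is therefore $\chi_f^2$. It exceeds $(2+\theta)fL$ with probability at most $e^{-(1+\theta/2-o(1))fL}$. The number of sequences is at most
$$\frac kq\binom nf\Big(\frac kq+1\Big)^{k+f}=e^{(1+o(1))fL}.$$
A union bound over the sequences and over $f$ shows that, with high probability, the phase ends with $W\le W_0$ and at most $\beta'k$ false indices.

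**Secondly, we prove contraction from that point on.** Suppose $0<W\le2W_0$. Then $|S^p\setminus S|\le|U|\le\beta k/2$, so (a) applies to $J=S\cup S^p\cup\Omega$. Put $\lambda=\min(1,q/|U|)$. By (a) and (4.1), with implied constants depending only on $\alpha$,
$$\|r_\Omega\|^2\ge\lambda(1-2\rho)^2W,\qquad\|d_\Omega-r_\Omega\|\le2\rho\|r_\Omega\|,\qquad\|u_{J\setminus S}\|=O(\rho)\sqrt W.$$

Let $E$ be the set discarded in S2, and let $h=|E|\le q$. If $h>0$, then $S^p\cup\Omega$ has exactly $h+|U\setminus\Omega|$ false indices. Since $E$ carries the $h$ smallest entries of $u$ on $S^p\cup\Omega$,
$$\|u_E\|^2\le\frac h{h+|U\setminus\Omega|}\|u_{J\setminus S}\|^2\le\lambda\|u_{J\setminus S}\|^2=O(\rho^2)\|r_\Omega\|^2.$$
The supports of $x^p$ and $d$ are disjoint, so $\|(x^p+d)_E\|=O(\rho)\|r_\Omega\|$ as well.

Let $\tilde x$ be $x^p+d$ with its entries on $E$ set to zero. It is supported on $S^{p+1}$, and $\tilde x-x^p$ differs from $r_\Omega$, extended by zeros, by $O(\rho)\|r_\Omega\|$. Expanding the square gives
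$$\|z^{p+1}\|^2\le\|y-A\tilde x\|^2\le\|z^p\|^2-(1-O(\rho))\|r_\Omega\|^2\le\big(1-\tfrac q{2k}\big)\|z^p\|^2.$$
The squared residual thus stays below $(1+\rho)W_0$, and (4.1) preserves $W\le2W_0$. The error bound in (i) follows from (a). No support can recur, so the algorithm terminates at $x$.

**Finally, we prove (ii).** Choose $t>0$ and then $\theta\in(0,1/2)$ such that
$$(1+4\theta)\,ct^2<(1-\gamma)V(t).\tag{4.2}$$
Label the nonzero entries by $1,\dots,k$, and call an entry *small* if its magnitude is at most $t$. Let $W$ be the sum of squares of the small entries, and put $w=\sqrt m\sum_{\rm small}x_ia_i$.

Condition on all amplitudes, on $w$, and on the positions and columns of the other nonzero entries. This fixes $y$. With high probability, $W=(V(t)+o(1))k$ and $\|w\|^2\le(1+\theta)mW$.

Let $h=\lceil\varepsilon k\rceil$, where the constant $\varepsilon>0$ is so small that $ht^2\le\theta W$. If at least $h$ small columns are read, let $F$ be the labels of the first $h$. These columns are still read if we keep $y$ but remove all other small columns from the pool. We bound the probability of this modified event for fixed $F$.

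Suppose first that the columns in $F$ are replaced by fresh Gaussian columns, with $y$ unchanged. They are then exchangeable with the $n-k$ false columns. The probability that all of them are read is at most
$$\big(k(n/k)^\gamma/(n-k)\big)^h=e^{-(1-\gamma-o(1))hL}.$$

The true conditional law differs from this reference law only in the vector $\sqrt m\,A_Fx_F/\|x_F\|$. Put $\varrho=\|x_F\|^2/W\le ht^2/W\le\theta$. That vector has law $\mathcal N(\sqrt{\varrho/W}\,w,(1-\varrho)I)$ instead of $\mathcal N(0,I)$. A Gaussian integral shows that the likelihood ratio $\Lambda$ satisfies
$$\log\mathbb E_{\rm ref}\Lambda^{1+\theta}=-\frac m2\big[\theta\log(1-\varrho)+\log(1+\theta\varrho)\big]+\frac{\theta(1+\theta)\varrho\|w\|^2}{2(1+\theta\varrho)W}\le\theta(1+4\theta)\frac{m\varrho}2.$$

By Hölder's inequality and a union bound over $F$, the probability that $h$ small columns are read is at most
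$$2^k\exp\Big\{-\frac{\theta hL}{1+\theta}\Big(1-\gamma-\frac{(1+4\theta)ct^2}{V(t)}-o(1)\Big)\Big\}.$$
This tends to zero by (4.2). Hence $\|\hat x-x\|^2\ge W-ht^2\ge W/2$ with high probability, which proves (ii). $\square$

**Remark 4.2.** As $k/n\to0$, $\ell_1$ minimization needs $(2+o(1))k\log(n/k)$ measurements whatever the amplitudes [27]. For signs, $c_\mu=1$, so the two thresholds agree. For standard Gaussian amplitudes, the supremum is attained near $t=1.37$ and $c_\mu\approx0.214$. Thus SDSNT$_q$ needs about $4.7$ times fewer measurements, without knowing $\mu$. The stepsize $\alpha=4$ used in [1] is allowed.

## 5. Conclusions

For noisy Gaussian measurements, the AMP threshold is the exact limit of all algorithms with subquadratic communication. Within this class, no choice of stepsize, momentum or Newton direction can move the phase transition beyond it. For very sparse noiseless signals, a thin Newton subspace already attains the limit of all partial-gradient algorithms.

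Theorem 3.3 requires positive noise, and it does not cover direct factorizations that store order $n^2$ numbers. Theorem 4.1(ii) covers both noiseless data and exact factorizations, but only when $k=o(n)$. For the original choice $q=k$ we have proved only the lower bounds, and its exact phase transition remains open.
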